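# Dimension-Free and Matching Complexity Bounds for Gaussian Variational Inference on Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinski, Simpson, Stuart and Weber proposed fitting a Gaussian to a posterior on function space by stochastic approximation, and left convergence open. Later guarantees either freeze the covariance or deteriorate as the discretization is refined. We give a Robbins–Monro method that learns the mean and the entire covariance operator from gradient queries, and we prove that it converges in infinite dimension. For nonconvex, locally smooth likelihood potentials, the iterates almost surely approach the stationary set in norm. For convex $L$-smooth potentials and prior covariance $K$, the method reaches excess KL divergence $\varepsilon$ with $O((L\operatorname{tr}K)^2/\varepsilon)$ queries. We prove that no algorithm improves this worst-case bound by more than a constant factor. The key is that a Cholesky factor, ordered by the prior spectrum, has dimension-free gradient variance.

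## 1 Introduction

In Bayesian inverse problems and conditioned diffusions, the unknown is a function, and the dimension $d$ is only a discretization parameter. Algorithms for these problems should have iteration counts that stay bounded as $d\to\infty$. Such guarantees are available for Markov chain Monte Carlo (Cotter et al., 2013; Hairer et al., 2014).

Much less is known for Gaussian variational inference (VI). Pinski et al. (2015a) showed that the problem is well posed on a Hilbert space. Pinski et al. (2015b) then proposed Robbins–Monro algorithms with restricted covariance families, and deferred convergence to future work (their Section 4.1). Simpson and Watkins (2019) proved convergence for the mean, with the covariance held fixed. In finite dimension, the complexity bounds for full-covariance VI grow at least linearly in $d$ (Domke et al., 2023; Kim et al., 2023b; Kim et al., 2026; Park et al., 2026). This leaves the following question:

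> *Can the best Gaussian approximation, including its covariance operator, be computed with a number of gradient queries that does not depend on the dimension? If so, how many are needed?*

We answer both parts. Our starting point is an identity of Kim, Wu, Oh and Gardner (2023a, Lemma 1). It says that, under the Cholesky parameterization, the $i$-th squared partial derivative of the potential enters the squared gradient norm with weight $1+\sum_{j\le i}u_j^2$, where $u$ is the base noise. They bound this weight by $1+\|u\|^2$, which costs a factor of $d$. We keep the partial sums and order the coordinates by decreasing prior variance. The growth of the weights is then absorbed by the decay of the spectrum, for every trace-class prior.

This observation leads to three results.

- ❶ **Gradient variance.** Full-covariance VI satisfies an *ABC* condition with dimension-free constants (Theorem 1).
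- ❷ **Convergence.** Convex smooth potentials need $O((L\operatorname{tr}K)^2/\varepsilon)$ queries (Theorem 2). Without convexity or global smoothness, the iterates almost surely approach the stationary set (Theorem 3).
- ❸ **Optimality.** The convex bound is minimax optimal over all algorithms (Theorem 4). The exponent of $\varepsilon$ cannot be improved for any fixed infinite-dimensional prior (Theorem 5).

## 2 Preliminaries

**Notation.** Hilbert norms are written $\|\cdot\|$, and $\|\cdot\|_{\mathrm F}$ is the Frobenius (Hilbert–Schmidt) norm. For a random vector $Y$, let $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$ and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. Throughout, $u=(u_i)$ has independent standard normal entries.

### 2.1 Variational Inference

Let $\mathcal H$ be a separable real Hilbert space, of finite or infinite dimension. The prior is $p=\mathcal N(0,K)$, where $K$ is trace class with eigenvalues $k_1\ge k_2\ge\dots>0$ and orthonormal eigenbasis $(e_i)$. Put $Rz=\sum_i\sqrt{k_i}\,z_ie_i$, so that $Ru\sim p$. The posterior is
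$$\pi(dx)=Z^{-1}e^{-\Phi(x)}p(dx).$$
The goal is to minimize $\mathrm{KL}(q\|\pi)$ over all Gaussian measures $q$ on $\mathcal H$.

**Assumption 1 (Local Smoothness).** There is a separable Banach space $\mathcal X$, continuously embedded in $\mathcal H$, with $p(\mathcal X)=1$. For $x,y\in\mathcal X$, the derivative of $\Phi:\mathcal X\to\mathbb R$ at $x$ in direction $y$ is $\langle\nabla\Phi(x),y\rangle$, with $\nabla\Phi(x)\in\mathcal H$. For some $c>0$,
$$\|\nabla\Phi(x)-\nabla\Phi(x')\|\le c\,e^{c\|x\|_{\mathcal X}+c\|x'\|_{\mathcal X}}\|x-x'\|.$$

**Definition 1 ($L$-Smoothness).** $\Phi$ is $L$-smooth if $\mathcal X=\mathcal H$ and $\nabla\Phi$ is $L$-Lipschitz, with $L>0$. In that case we set
$$a_i=Lk_i,\qquad \tau=\sum_ia_i=L\operatorname{tr}K,\qquad r=\sum_i\frac{a_i}{1+a_i}.$$
The *effective dimension* $r$ is at most $\min(\tau,\dim\mathcal H)$.

Assumption 1 is always in force. We also assume that $\Phi$ is either bounded below, or convex and $L$-smooth. In both cases $0<Z<\infty$.

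### 2.2 Variational Family

**Definition 2 (Ordered Cholesky Family).** Let $\Lambda$ be the Hilbert space of pairs $\lambda=(m,B)$, with $B$ lower triangular and $\|\lambda\|^2=\|m\|^2+\|B\|_{\mathrm F}^2<\infty$. Define
$$J(u)\lambda=R(m+Bu),\qquad x_\lambda(u)=Ru+J(u)\lambda.$$
The law of $x_\lambda(u)$ is denoted $q_\lambda$.

Thus $q_0=p$, and $I+B$ is the Cholesky factor in whitened coordinates. Our objective is $F=f+h$, where
$$f(\lambda)=\mathbb E\,\Phi(x_\lambda(u)),\qquad h(\lambda)=\tfrac12\|\lambda\|^2+b(\lambda),\qquad b(\lambda)=\sum_i\big(B_{ii}-\log(1+B_{ii})\big).$$
We set $b=\infty$ unless all $B_{ii}>-1$. The function $b$ is nonnegative, convex and lower semicontinuous.

Let $F^*=\inf F$. If $\Phi$ is convex, then $F$ is $1$-strongly convex and has a unique minimizer $\lambda^*$. In general, we call $\lambda$ *stationary* if $0\in\nabla f(\lambda)+\partial h(\lambda)$.

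### 2.3 Reparameterization Trick

The reparameterization gradient and its antithetic version are
$$g(\lambda;u)=J(u)^*\nabla\Phi(x_\lambda(u)),\qquad \hat g(\lambda)=\tfrac12\big(g(\lambda;u)+g(\lambda;-u)\big).$$
Explicitly, $J(u)^*y$ has $m$-entries $w_i=\sqrt{k_i}\langle y,e_i\rangle$ and $B$-entries $w_iu_j$ for $j\le i$. With fresh noise at each step, we iterate
$$\lambda_{n+1}=\operatorname{prox}_{\gamma_nh}\big(\lambda_n-\gamma_n\hat g(\lambda_n)\big).\tag{1}$$
Each step uses two gradient queries.

As in Domke (2020), the proximal map acts entrywise. It sends an entry $v$ to $v/(1+\gamma)$, except on the diagonal of $B$, where
$$v\mapsto\frac{1+v+\sqrt{(1+v)^2+4\gamma(1+\gamma)}}{2(1+\gamma)}-1.$$

### 2.4 Gradient Variance Assumptions

We will establish bounds of the form
$$\operatorname{Var}\hat g(\lambda)\le A\,(F(\lambda)-F^*)+V.\tag{2}$$
This is the composite version of the *ABC* condition (Polyak and Tsypkin, 1973; Khaled and Richtárik, 2023), which Kim et al. (2023a) brought to VI.

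## 3 Main Results

Full proofs are in Appendix A.

### 3.1 Key Lemmas

First, the triangular family loses no relevant Gaussian.

**Lemma 1.** *The map $\lambda\mapsto q_\lambda$ is a bijection from $\operatorname{dom}h$ onto the Gaussians with finite KL divergence to $\pi$. Moreover, $\mathrm{KL}(q_\lambda\|p)=h(\lambda)$ and $\mathrm{KL}(q_\lambda\|\pi)=F(\lambda)+\log Z$.*

The next lemma removes the dimension. Its equality is the identity of Kim et al. (2023a), written in whitened coordinates.

**Lemma 2.** *Almost surely, $J(u):\Lambda\to\mathcal H$ is bounded, and for all $y\in\mathcal H$,*
$$\|J(u)^*y\|^2=\sum_ik_i\Big(1+\sum_{j\le i}u_j^2\Big)\langle y,e_i\rangle^2\le\big(k_1+\|Ru\|^2\big)\|y\|^2.$$

**Remark 1 (Triangularity and Ordering).** If $B$ is an unrestricted square matrix, the squared norm becomes $(1+\|u\|^2)\langle y,Ky\rangle$. In infinite dimension this is almost surely infinite for every $y\ne0$. In dimension $d$, reversing the order of the coordinates gives the leading mode the weight $k_1(1+\|u\|^2)$, which also diverges with $d$.

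**Lemma 3.** *The function $f$ is differentiable, with $\nabla f=\mathbb E\hat g$. On bounded sets, $f$ and $\operatorname{Var}\hat g$ are bounded and $\nabla f$ is Lipschitz. Also, $\nabla f$ maps weakly convergent sequences to norm convergent sequences, with limit $\nabla f$ at the weak limit. If $\Phi$ is $L$-smooth, then $\nabla f$ is globally $a_1$-Lipschitz.*

For $L$-smooth $\Phi$, let
$$W=L(k_1+\|Ru\|^2)=a_1+\sum_ja_ju_j^2.$$
This weight is correlated with the gradient that it multiplies. The following lemma separates them.

**Lemma 4.** *For every random variable $X\ge0$ and every $\theta\ge1$,*
$$\mathbb E[WX]\le(3\tau+8a_1\log\theta)\,\mathbb EX+6a_1\|X\|_{L^2}/\theta.$$

Finally, triangularity also controls the noise at the optimum.

**Lemma 5.** *Let $\Phi$ be convex and $L$-smooth. Write $\lambda^*=(m^*,B^*)$ and $x=x_{\lambda^*}(u)$. Then*
$$L\,\mathbb E\|x-Rm^*\|^2\le\tau,\qquad \mathbb E\|\nabla\Phi(x)-\nabla\Phi(Rm^*)\|^2\le Lr.$$

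### 3.2 Upper Bounds

**Theorem 1.** *Let $\Phi$ be $L$-smooth and $\lambda\in\operatorname{dom}h$.*

*(i) We have $\operatorname{Var}\hat g(\lambda)\le10\tau^2(1+\|\lambda\|^2)$. If $\Phi$ is bounded below, then (2) holds with $A=20\tau^2$ and $V=10\tau^2+20\tau^2(F^*-\inf\Phi)$.*

*(ii) If $\Phi$ is convex, then (2) holds with*
$$A=42\big(\tau+a_1\log(1+a_1)\big),\qquad V=28\,r\big(\tau+a_1\log(\tau/r)\big)\le28\tau^2.$$

*Proof sketch.* Antithetic sampling cancels the noise due to the constant part of $\nabla\Phi$, and Lemma 2 bounds the rest. For (ii), we compare with the estimator at $\lambda^*$ and apply Lemmas 4 and 5.

**Remark 2.** Kim et al. (2023a) reach the *ABC* condition by discarding the KL regularizer and assuming that the likelihood potential grows quadratically. A likelihood depending on finitely many linear observations is flat in infinitely many directions. Part (i) therefore exchanges the two roles: it discards the likelihood and uses the growth of the regularizer.

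**Theorem 2.** *Let $\Phi$ be convex and $L$-smooth. Take $A,V$ from Theorem 1(ii), and put $\beta=\max(1,4A)$. Run (1) from $\lambda_0\in\operatorname{dom}h$ with $\gamma_n=1/(\beta+n/2)$. Let $\bar\lambda_N$ be the average of $\lambda_1,\dots,\lambda_N$ with weights proportional to $1/\gamma_n$. Then*
$$\mathbb EF(\bar\lambda_N)-F^*\le\frac{16V}{N}+\frac{16\beta^2\,(F(\lambda_0)-F^*)}{N^2}.$$
*Moreover, if $\lambda_0=(m_0,0)$ and $U(m)=\Phi(Rm)+\frac12\|m\|^2$, then*
$$F(\lambda_0)-F^*\le\tfrac12\|\nabla U(m_0)\|^2+\tfrac12\tau.$$

**Remark 3.** The function $U$ is the maximum a posteriori objective. It is $1$-strongly convex and $(1+a_1)$-smooth. Accelerated gradient descent therefore finds $m_0$ with $\|\nabla U(m_0)\|^2\le\tau$ in $O(\sqrt{1+a_1})$ queries, up to a logarithmic factor.

### 3.3 Convergence Without Convexity

For potentials that are only locally smooth, we add a safeguard. *Resetting at radius $D$* means that an output of (1) with norm greater than $D$ is replaced by $0$.

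**Theorem 3.** *Let $\Phi$ be bounded below, and put $\Gamma=\mathbb E_p\Phi-\inf\Phi$. Run (1) from $\lambda_0=0$ with positive steps satisfying $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. Reset at a finite radius $D\ge\sqrt{1+4\Gamma}$. Then, almost surely:*

*(i) only finitely many resets occur;*

*(ii) the sequence $(\lambda_n)$ is relatively compact in norm, and all its cluster points are stationary;*

*(iii) if $\Phi$ is convex, then $\lambda_n\to\lambda^*$ in norm.*

*If $\Phi$ is $L$-smooth, then (ii) and (iii) also hold without resets, and a rate is available. Let $\rho=1+2a_1$, $\hat\lambda_n=\operatorname{prox}_{F/\rho}(\lambda_n)$ and $v_n=\rho(\lambda_n-\hat\lambda_n)\in\nabla f(\hat\lambda_n)+\partial h(\hat\lambda_n)$. For $N\ge\rho/(20\tau^2)$, the constant step $\gamma=(20\rho\tau^2N)^{-1/2}$, without resets, gives*
$$\frac1N\sum_{n<N}\mathbb E\|v_n\|^2\le13\,\tau(1+4\Gamma)\sqrt{\rho/N}.$$

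*Proof sketch.* The Moreau envelope of $F$ is an almost-supermartingale, and each reset decreases it by a fixed amount. Comparing two envelopes shows that $v_n\to0$. Lemma 3 then upgrades weak subsequential convergence to norm convergence.

### 3.4 Matching Lower Bound

An *$N$-query algorithm* knows $K$ and $L$ and evaluates $(\Phi,\nabla\Phi)$ at no more than $N$ points. It may be adaptive and randomized, and its computation is unrestricted. It returns a Gaussian $\hat q$, and its *excess risk* is
$$\mathbb E\,\mathrm{KL}(\hat q\|\pi)-\min_{q\text{ Gaussian}}\mathrm{KL}(q\|\pi).$$

Let $\mathcal P(\tau)$ be the class of problems, in any dimension, with $\Phi$ convex and $L$-smooth, $L\operatorname{tr}K\le\tau$, and $\|K^{1/2}\nabla\Phi(0)\|^2\le\tau$. The last condition says that $m_0=0$ is a starting point as in Remark 3.

**Theorem 4.** *Let $\tau\ge1$ and $N\ge\max(8,\tau)$. Every $N$-query algorithm has excess risk at least $\tau^2/(20000N)$ on some problem in $\mathcal P(\tau)$ with quadratic $\Phi$.*

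*Proof sketch.* We spread the trace over $2N$ modes and draw a random Hessian. Flipping the sign of its unexplored random block gives a second posterior that the algorithm cannot distinguish from the first. No measure is close to both.

**Corollary 1.** *For $\tau\ge1$ and $0<\varepsilon\le10^{-6}$, the number of queries necessary and sufficient for excess risk $\varepsilon$ throughout $\mathcal P(\tau)$ is $\Theta(\tau^2/\varepsilon)$, with universal constants.*

The prior in Theorem 4 depends on $N$. Fixing the prior does not improve the exponent, however fast its spectrum decays.

**Theorem 5.** *Fix $K$ of infinite rank, $L>0$ and $\eta>0$. There is $c>0$ such that, for all $N\ge1$, every $N$-query algorithm has excess risk at least $cN^{-1-\eta}$ for some convex $L$-smooth $\Phi$ with $\nabla\Phi(0)=0$.*

## 4 Examples

We revisit the two model problems of Pinski et al. (2015b).

**Conditioned diffusions.** Let $p$ be the Brownian bridge on $\mathcal H=L^2(0,1)$, so that $k_i=(\pi i)^{-2}$, and let $\Phi(x)=\int_0^1\phi(x(s))\,ds$. If $0\le\phi''\le L$, then $\tau=L/6$ and $r\le\sqrt L/2$. For $L\ge2$, the leading term in Theorem 2 is therefore $O(L^{3/2}\log L/N)$. If $\phi$ is a polynomial double well, Assumption 1 holds with the supremum norm, and Theorem 3 applies.

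**Groundwater flow.** In the one-dimensional Darcy problem, $\Phi\ge0$ is a polynomial in finitely many ratios $I_s(x)/I_1(x)$, where $I_s(x)=\int_0^se^{-x(t)}dt$. We have $\nabla I_s(x)=-e^{-x}\mathbf 1_{[0,s]}$ and $I_1(x)\ge e^{-\|x\|_\infty}$. Hence Assumption 1 again holds with the supremum norm, and Theorem 3 applies.

## 5 Related Works

**Function-space VI.** The closest works are Pinski et al. (2015b) and Simpson and Watkins (2019), discussed in Section 1. To our knowledge, no earlier convergence result covers stochastic optimization of the full covariance operator. Triangular representations of equivalent Gaussian measures are classical (Hitsuda, 1968). Dimension-free rates for Langevin sampling with a Gaussian prior were obtained by Freund et al. (2022).

**Gradient variance guarantees.** The full-covariance bounds of Domke (2019) and Kim et al. (2023a) contain a factor of $d$. Ko et al. (2024) reduce this factor by imposing sparsity on the scale matrix. Our bounds retain all Gaussians.

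**Convergence guarantees.** For a $\mu$-strongly log-concave target with condition number $\kappa$, the reparameterization analyses of Domke et al. (2023) and Kim et al. (2023b) have leading term $O(d\kappa^2\operatorname{tr}(\mu\Sigma^*)/\varepsilon)$, where $\Sigma^*$ is the optimal covariance. Kim et al. (2026) obtain $O(d\kappa/\varepsilon)$ using full Hessians. Assuming a Lipschitz Hessian with normalized constant $\lambda_H$, Park et al. (2026) obtain $\tilde O(d\sqrt\kappa+\lambda_H^2d^3/\varepsilon)$ gradient queries. All of these bounds diverge under mesh refinement. Park et al. also prove a $\kappa^{1-o(1)}$ lower bound at fixed accuracy. Ours determines the joint dependence on the trace and the accuracy.

**Proof techniques.** Theorem 2 uses standard stochastic composite analysis (Lan, 2012) and weighted averaging (Lacoste-Julien et al., 2012). The one-step envelope estimate in Theorem 3 follows Davis and Drusvyatskiy (2019), and resets are a form of truncation (Chen, 2002). Li and Milzarek (2022) give related almost sure results in finite dimension. The lower bounds use Gaussian conditioning under adaptive queries, as in Simchowitz et al. (2018), and the bump construction of Bakhvalov (1959).

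## 6 Discussions

**Conclusions.** The trace-class condition is what makes a Gaussian prior exist on a Hilbert space. For smooth convex potentials, the same condition makes full-covariance VI solvable with dimension-free query complexity. Proximal stochastic gradient descent on an ordered Cholesky factor attains the optimal worst-case count.

**Limitations.** ❶ We count queries. In a $d$-dimensional discretization, a step still takes $O(d^2)$ arithmetic and requires the prior eigenbasis. ❷ Without convexity we obtain stationarity, not global optimality. ❸ We analyze iteration (1), not the particular finite-rank and Schrödinger iterations of Pinski et al. (2015b). ❹ Optimality is proved in terms of $\tau$. We do not claim that the finer dependence on $r$ is optimal for every spectrum.

## References

- Bakhvalov (1959). On the approximate calculation of multiple integrals. *Vestnik MGU*.
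- Bauschke, Combettes (2017). *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.
- Bogachev (1998). *Gaussian Measures*.
- Chen (2002). *Stochastic Approximation and Its Applications*.
- Cotter, Roberts, Stuart, White (2013). MCMC methods for functions. *Statist. Sci.*
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Davis, Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*
- Domke (2019). Provable gradient variance guarantees for black-box variational inference. *NeurIPS*.
- Domke (2020). Provable smoothness guarantees for black-box variational inference. *ICML*.
- Domke, Gower, Garrigos (2023). Provable convergence guarantees for black-box variational inference. *NeurIPS*.
- Freund, Ma, Zhang (2022). When is the convergence time of Langevin algorithms dimension independent? *JMLR*.
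- Hairer, Stuart, Vollmer (2014). Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. *Ann. Appl. Probab.*
- Hitsuda (1968). Representation of Gaussian processes equivalent to Wiener process. *Osaka J. Math.*
- Khaled, Richtárik (2023). Better theory for SGD in the nonconvex world. *TMLR*.
- Kim, Wu, Oh, Gardner (2023a). Practical and matching gradient variance bounds for black-box variational Bayesian inference. *ICML*; arXiv:2303.10472.
- Kim, Oh, Wu, Ma, Gardner (2023b). On the convergence of black-box variational inference. *NeurIPS*.
- Kim, Fu, Ma, Gardner, Campbell (2026). Stochastic gradient variational inference with Price's gradient estimator from Bures–Wasserstein to parameter space. arXiv:2602.18718.
- Ko, Kim, Kim, Gardner (2024). Provably scalable black-box variational inference with structured variational families. *ICML*.
- Lacoste-Julien, Schmidt, Bach (2012). A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. Preprint.
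- Lan (2012). An optimal method for stochastic composite optimization. *Math. Program.*
- Li, Milzarek (2022). A unified convergence theorem for stochastic optimization methods. *NeurIPS*.
- Park, Jang, Chen (2026). Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020.
- Pinski, Simpson, Stuart, Weber (2015a). Kullback–Leibler approximation for probability measures on infinite dimensional spaces. *SIAM J. Math. Anal.*
- Pinski, Simpson, Stuart, Weber (2015b). Algorithms for Kullback–Leibler approximation of probability measures in infinite dimensions. *SIAM J. Sci. Comput.*; arXiv:1408.1920.
- Polyak, Tsypkin (1973). Pseudogradient adaptation and training algorithms. *Autom. Remote Control*.
- Robbins, Siegmund (1971). A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics*.
- Simchowitz, El Alaoui, Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
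- Simpson, Watkins (2019). Relative entropy minimization over Hilbert spaces via Robbins–Monro. *AIMS Math.*; arXiv:1506.09150.

## A Proofs

### A.1 External Lemmas

**(E1) Gaussian measures** (Bogachev, 1998). Two Gaussian measures are either mutually singular or have finite KL divergence. Under Assumption 1, $R:\ell^2\to\mathcal X$ is bounded, and $\mathbb Ee^{s\|Ru\|_{\mathcal X}}<\infty$ for all $s$.

Every Gaussian vector $Y$ in $\mathcal H$, centered or not, satisfies $\big\|\|Y\|^2\big\|_{L^2}\le\sqrt3\,\mathbb E\|Y\|^2$. This follows from the scalar case and Minkowski's inequality.

**(E2) Co-coercivity** (Bauschke and Combettes, 2017). If $\Phi$ is convex and $L$-smooth, then $\|\nabla\Phi(x)-\nabla\Phi(y)\|^2$ is bounded by each of
$$2L\big(\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle\big)\quad\text{and}\quad L\langle\nabla\Phi(x)-\nabla\Phi(y),x-y\rangle.$$

**(E3) Almost-supermartingales** (Robbins and Siegmund, 1971). Let $Y_n,Z_n\ge0$ be adapted, with $\mathbb E[Y_{n+1}\mid\mathcal F_n]\le(1+s_n)Y_n-Z_n+s_n$ for a summable sequence $s_n\ge0$. Then, almost surely, $Y_n$ has a finite limit and $\sum Z_n<\infty$.

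**(E4) GOE norm** (Davidson and Szarek, 2001). Let $G$ be a symmetric $d\times d$ matrix with independent centered Gaussian entries on and above the diagonal, of variances $2$ and $1$ respectively. Then $\mathbb P(\|G\|_{\rm op}>3\sqrt d)\le2e^{-d/4}$.

### A.2 Proof of Key Lemmas

**Proof of Lemma 1.** The whitened coordinates $z_i=\langle x,e_i\rangle/\sqrt{k_i}$ generate the Borel $\sigma$-algebra. Hence $\mathrm{KL}(q\|p)$ is the increasing limit of the divergences between the laws of $(z_1,\dots,z_n)$.

If $q$ is Gaussian and this limit is finite, all these marginals are nondegenerate. Their Cholesky factors are nested, so they form a single lower triangular matrix $I+B$ with positive diagonal. Their means form a sequence $m$. The $n$-th divergence is exactly the contribution of the first $n$ rows to $h(m,B)$. Thus $\lambda=(m,B)\in\operatorname{dom}h$ and $q=q_\lambda$. The same calculation gives $\mathrm{KL}(q_\lambda\|p)=h(\lambda)$ on all of $\operatorname{dom}h$. Uniqueness of the Cholesky factor gives injectivity.

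By (E1), every other Gaussian is singular to $p$, and so to $\pi$. Finally, $\mathrm{KL}(q_\lambda\|\pi)=\mathrm{KL}(q_\lambda\|p)+f(\lambda)+\log Z$, where $f(\lambda)$ is finite by Lemma 3. ∎

**Proof of Lemma 2.** The equality follows by summing the squared entries listed in Section 2.3. Since the eigenvalues are nonincreasing,
$$k_i\Big(1+\sum_{j\le i}u_j^2\Big)\le k_1+\sum_{j\le i}k_ju_j^2\le k_1+\|Ru\|^2.$$
The right side is almost surely finite. The listed entries therefore define a bounded operator $\mathcal H\to\Lambda$, whose adjoint is $J(u)$. ∎

**Proof of Lemma 3.** For $\delta=(m,B)$, put
$$|\delta|_K^2=\mathbb E\|J(u)\delta\|^2=\sum_ik_i\Big(m_i^2+\sum_{j\le i}B_{ij}^2\Big)\le k_1\|\delta\|^2.\tag{3}$$

By (E1), $\|x_\lambda(u)\|_{\mathcal X}\le\|Ru\|_{\mathcal X}+c'\|m+Bu\|$ for $\lambda=(m,B)$. For $B\ne0$, the variable $\|Bu\|^2/\|B\|_{\mathrm F}^2$ is a convex combination of $\chi_1^2$ variables. Jensen's inequality gives $\mathbb E\exp(\|Bu\|^2/4\|B\|_{\mathrm F}^2)\le\sqrt2$. Hence, for each $s$, $\mathbb Ee^{s\|x_\lambda(u)\|_{\mathcal X}}$ is bounded on bounded sets of $\lambda$.

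Assumption 1, Lemma 2 and Hölder's inequality now show that $\mathbb E|\Phi(x_\lambda)|$ and $\mathbb E\|g(\lambda;u)\|^2$ are bounded on each ball. They also show that, on each ball,
$$\mathbb E\|g(\lambda;u)-g(\lambda';u)\|\le c''|\lambda-\lambda'|_K.\tag{4}$$
Integrating along segments and applying Fubini's theorem gives $\nabla f=\mathbb Eg=\mathbb E\hat g$. By (3) and (4), $\nabla f$ is Lipschitz on balls.

If $\delta_n\rightharpoonup0$, then $(\delta_n)$ is bounded, and each of its rows tends to zero because the row has finitely many entries. Since $k_i\to0$ in the infinite-dimensional case, $|\delta_n|_K\to0$. By (4), $\nabla f$ is sequentially weak-to-norm continuous.

If $\Phi$ is $L$-smooth, then
$$\langle\nabla f(\lambda)-\nabla f(\lambda'),\delta\rangle\le L|\lambda-\lambda'|_K|\delta|_K\le a_1\|\lambda-\lambda'\|\|\delta\|.\qquad∎$$

**Proof of Lemma 4.** Since $(1-x)^{-1/2}\le e^x$ on $[0,\frac12]$,
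$$\mathbb E\exp\Big(\sum_j\frac{a_ju_j^2}{4a_1}\Big)=\prod_j\Big(1-\frac{a_j}{2a_1}\Big)^{-1/2}\le e^{\tau/(2a_1)}.$$
Markov's inequality and $a_1\le\tau$ give $\mathbb P(W>3\tau+a_1s)\le e^{-s/4}$ for $s\ge0$. With $w=3\tau+8a_1\log\theta$, it follows that
$$\mathbb E(W-w)_+^2\le\frac{a_1^2}{\theta^2}\int_0^\infty2se^{-s/4}ds=\frac{32a_1^2}{\theta^2}.$$
Now use $WX\le wX+(W-w)_+X$ and the Cauchy–Schwarz inequality. ∎

**Proof of Lemma 5.** Let $c_j$ be column $j$ of $C=I+B^*$. Then $x-Rm^*=\sum_ju_jRc_j$, with convergence in $L^2$. Because $c_j$ is supported on the indices $i\ge j$,
$$L\|Rc_j\|^2\le a_j\|c_j\|^2.\tag{5}$$

This column contributes $\frac12\|c_j\|^2-\frac12-\log C_{jj}$ to $h$. Replace $c_j$ by $sc_j$ and differentiate $F$ at $s=1$. Optimality gives
$$\mathbb E\big[u_j\langle\nabla\Phi(x),Rc_j\rangle\big]=1-\|c_j\|^2.\tag{6}$$

The vector $x'=x-u_jRc_j$ is independent of $u_j$. The left side of (6) therefore equals $\mathbb E\langle\nabla\Phi(x)-\nabla\Phi(x'),x-x'\rangle$, which lies in $[0,L\|Rc_j\|^2]$. With (5), this yields
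$$\frac1{1+a_j}\le\|c_j\|^2\le1.$$

Summing (5) proves the first claim. For the second, (E2) and (6) give
$$\tfrac1L\mathbb E\|\nabla\Phi(x)-\nabla\Phi(Rm^*)\|^2\le\mathbb E\langle\nabla\Phi(x),x-Rm^*\rangle=\sum_j(1-\|c_j\|^2)\le r.\qquad∎$$

### A.3 Proof of Theorems

**Proof of Theorem 1.** For $\lambda=(m,B)$, let $y=\nabla\Phi(Rm)$ and $X_\lambda=\|\nabla\Phi(x_\lambda(u))-y\|^2/L$. The vector $\frac12(J(u)+J(-u))^*y$ is deterministic. Subtract it from $\hat g$, then use convexity of the squared norm, symmetry of $u$, and Lemma 2. This gives the first inequality below. Smoothness and (E1) give the second:
$$\operatorname{Var}\hat g(\lambda)\le\mathbb E[WX_\lambda],\qquad\|X_\lambda\|_{L^2}\le\sqrt3\,L\,\mathbb E\|x_\lambda(u)-Rm\|^2.\tag{7}$$

*(i)* We have $\|W\|_{L^2}\le(1+\sqrt3)\tau$ and
$$L\,\mathbb E\|x_\lambda(u)-Rm\|^2\le2\tau+2a_1\|B\|_{\mathrm F}^2\le2\tau(1+\|\lambda\|^2).$$
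Since $2\sqrt3(1+\sqrt3)<10$, the Cauchy–Schwarz inequality gives the first assertion. The second follows from $\|\lambda\|^2\le2h(\lambda)\le2(F(\lambda)-\inf\Phi)$.

*(ii)* By Lemma 5 and (7), $\mathbb EX_{\lambda^*}\le r$ and $\|X_{\lambda^*}\|_{L^2}\le\sqrt3\tau$. Lemma 4 with $\theta=\tau/r$ gives
$$\operatorname{Var}\hat g(\lambda^*)\le\big(3\tau+8a_1\log(\tau/r)\big)r+6\sqrt3a_1r\le V/2.$$

Next, put $\delta=\lambda-\lambda^*$ and $D_f=f(\lambda)-f(\lambda^*)-\langle\nabla f(\lambda^*),\delta\rangle\ge0$. Since $-\nabla f(\lambda^*)\in\partial h(\lambda^*)$ and $h$ is $1$-strongly convex,
$$F(\lambda)-F^*\ge D_f+\tfrac12\|\delta\|^2.$$

Let $X=\|\nabla\Phi(x_\lambda(u))-\nabla\Phi(x_{\lambda^*}(u))\|^2/L$. By (E2), $\mathbb EX\le2D_f$. By (E1) and (3), $\|X\|_{L^2}\le\sqrt3a_1\|\delta\|^2$. Couple the two estimators through the same $u$. Lemmas 2 and 4, with $\theta=1+a_1$, give
$$\mathbb E\|\hat g(\lambda)-\hat g(\lambda^*)\|^2\le\big(6\tau+16a_1\log(1+a_1)\big)D_f+6\sqrt3a_1\|\delta\|^2\le\tfrac A2(F(\lambda)-F^*).$$

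Combining the two bounds through $\operatorname{Var}(Y+Y')\le2\operatorname{Var}Y+2\operatorname{Var}Y'$ proves (2). Finally, with $s=r/\tau\le1$, we have $V\le28\tau^2s(1-\log s)\le28\tau^2$. ∎

**Proof of Theorem 2.** Put $\beta_n=\beta+n/2$ and $\xi_n=\hat g(\lambda_n)-\nabla f(\lambda_n)$. The point $\lambda_{n+1}$ minimizes the $(\beta_n+1)$-strongly convex function
$$\lambda\mapsto\langle\hat g(\lambda_n),\lambda\rangle+h(\lambda)+\tfrac{\beta_n}2\|\lambda-\lambda_n\|^2.$$
Compare its values at $\lambda_{n+1}$ and $\lambda^*$. Then add the following consequence of convexity and smoothness:
$$f(\lambda_{n+1})-f(\lambda^*)\le\langle\nabla f(\lambda_n),\lambda_{n+1}-\lambda^*\rangle+\tfrac{a_1}2\|\lambda_{n+1}-\lambda_n\|^2.$$
The result is
$$\begin{aligned}F(\lambda_{n+1})-F^*\le{}&\tfrac{\beta_n}2\|\lambda_n-\lambda^*\|^2-\tfrac{\beta_n+1}2\|\lambda_{n+1}-\lambda^*\|^2+\langle\xi_n,\lambda^*-\lambda_n\rangle\\&+\langle\xi_n,\lambda_n-\lambda_{n+1}\rangle-\tfrac{\beta_n-a_1}2\|\lambda_{n+1}-\lambda_n\|^2.\end{aligned}$$
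Since $\beta_n\ge2a_1$, the second line is at most $\|\xi_n\|^2/\beta_n$.

Let $\Delta_n=\mathbb EF(\lambda_n)-F^*$ and $E_n=\frac12\mathbb E\|\lambda_n-\lambda^*\|^2$, which are finite by induction. Take expectations, apply (2), and multiply by $\beta_{n+1}\le2\beta_n$. As $\beta_n+1=\beta_{n+2}$,
$$\beta_{n+1}\Delta_{n+1}\le\beta_n\beta_{n+1}E_n-\beta_{n+1}\beta_{n+2}E_{n+1}+2A\Delta_n+2V.$$
Sum over $n<N$, using $2A\le\beta_n/2$ and $E_0\le\Delta_0$:
$$\tfrac12\sum_{n=1}^N\beta_n\Delta_n\le(\beta^2+\beta)\Delta_0+2NV\le2\beta^2\Delta_0+2NV.$$
The rate follows from convexity of $F$ and $\sum_{n=1}^N\beta_n\ge N^2/4$.

For the initial gap, Jensen's inequality gives $F^*\ge\min U$, and smoothness gives $F(m_0,0)\le U(m_0)+\tau/2$. Strong convexity gives $U(m_0)-\min U\le\frac12\|\nabla U(m_0)\|^2$. ∎

**Proof of Theorem 3.** Normalize $\inf\Phi=0$, so that $F(0)=\Gamma$ and $F\ge\frac12\|\cdot\|^2$. Write $D=\infty$ for the $L$-smooth case without resets.

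All iterates lie in $\mathcal D=\{\lambda\in\operatorname{dom}h:\|\lambda\|\le D\}$. Let $\ell$ be a Lipschitz constant of $\nabla f$ on the ball of radius $2D$, with $\ell=a_1$ if $D=\infty$. For $\rho\ge1$, the Moreau envelope satisfies
$$\Psi_\rho(\lambda):=\inf_\nu\Big\{F(\nu)+\tfrac\rho2\|\nu-\lambda\|^2\Big\}\ge\frac{\rho\|\lambda\|^2}{2(1+\rho)}\ge\tfrac14\|\lambda\|^2.\tag{8}$$

*Step 1: proximal points.* There is $\rho_0\ge1+2\ell$ such that, for $\rho\ge\rho_0$ and $\lambda\in\mathcal D$, the infimum is attained at a unique $\hat\lambda$, and $\|\hat\lambda-\lambda\|<D$.

For $D=\infty$, take $\rho_0=1+2\ell$ and use strong convexity. For $D<\infty$, the number $M=\sup_{\lambda\in\mathcal D}F(\lambda/2)$ is finite, because $x-\log(1+x)\le x^2$ for $x\ge-\frac12$. Testing $\nu=\lambda/2$ gives
$$\Psi_\rho(\lambda)\le M+\rho D^2/8<\rho D^2/2$$
for large $\rho$. Points with $\|\nu-\lambda\|\ge D$ can therefore be discarded. On the ball $\|\nu-\lambda\|\le D$, the objective is lower semicontinuous and $\rho/2$-strongly convex, which proves the claim.

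Optimality gives $v:=\rho(\lambda-\hat\lambda)\in\nabla f(\hat\lambda)+\partial h(\hat\lambda)$.

*Step 2: one iteration.* Suppose $\gamma\rho\le1$, and let $\lambda^+$ be the output of (1) from $\lambda\in\mathcal D$, before any reset. By Step 1,
$$\hat\lambda=\operatorname{prox}_{\gamma h}\big(\hat\lambda+\gamma v-\gamma\nabla f(\hat\lambda)\big).$$
Proximal maps are nonexpansive, so
$$\begin{aligned}\mathbb E\|\lambda^+-\hat\lambda\|^2&\le(1-\gamma\rho+\gamma\ell)^2\|\lambda-\hat\lambda\|^2+\gamma^2\operatorname{Var}\hat g(\lambda)\\&\le(1-\gamma\rho/2)\|\lambda-\hat\lambda\|^2+\gamma^2\operatorname{Var}\hat g(\lambda).\end{aligned}$$
Testing $\nu=\hat\lambda$ in the definition of $\Psi_\rho(\lambda^+)$ gives
$$\mathbb E\Psi_\rho(\lambda^+)\le\Psi_\rho(\lambda)-\tfrac\gamma4\|v\|^2+\tfrac{\rho\gamma^2}2\operatorname{Var}\hat g(\lambda).\tag{9}$$
Since $\gamma_n\to0$, this applies for all large $n$.

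*Step 3: resets.* Let $D<\infty$. At a reset, (8) gives
$$\Psi_\rho(\lambda^+)\ge D^2/4\ge\Gamma+\tfrac14\ge\Psi_\rho(0)+\tfrac14.$$
Thus (9) holds for the actual next iterate, with one quarter of the reset probability subtracted from the right side. Both $\Psi_\rho$ and $\operatorname{Var}\hat g$ are bounded on $\mathcal D$. Taking expectations and summing shows that the expected number of resets is finite. This proves (i).

*Step 4: stationarity.* If $D=\infty$, Theorem 1(i) and (8) give $\operatorname{Var}\hat g\le10\tau^2(1+4\Psi_\rho)$. So (E3) applies for both finite and infinite $D$. For each $\rho\ge\rho_0$, almost surely, $\Psi_\rho(\lambda_n)$ converges and $\sum\gamma_n\|v_n\|^2<\infty$. In particular, $(\lambda_n)$ is bounded and $\liminf\|v_n\|=0$.

Fix $\rho=\rho_0$. For $\lambda\in\mathcal D$, we claim that
$$\frac{\|v\|^2}{6\rho}\le\Psi_{2\rho}(\lambda)-\Psi_\rho(\lambda)\le\frac{\|v\|^2}{2\rho}.\tag{10}$$
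The upper bound follows by testing $\hat\lambda$. For the lower bound, Step 1 lets us restrict to $\|\nu-\lambda\|\le D$. There, strong convexity gives
$$F(\nu)+\rho\|\nu-\lambda\|^2\ge\Psi_\rho(\lambda)+\tfrac\rho4\|\nu-\hat\lambda\|^2+\tfrac\rho2\|\nu-\lambda\|^2\ge\Psi_\rho(\lambda)+\tfrac\rho6\|\lambda-\hat\lambda\|^2.$$
The middle term of (10) converges along the iterates. By the upper bound, its limit is zero. By the lower bound, $v_n\to0$.

*Step 5: compactness.* Since $h=\frac12\|\cdot\|^2+b$, the inclusion in Step 1 reads
$$\hat\lambda_n=\operatorname{prox}_b\big(v_n-\nabla f(\hat\lambda_n)\big).$$
Every subsequence of the bounded sequence $(\hat\lambda_n)$ has a further subsequence converging weakly to some $\lambda_\infty$. Along it, Lemma 3 shows that the right side converges in norm to $\operatorname{prox}_b(-\nabla f(\lambda_\infty))$.

Hence that subsequence converges in norm, and $\lambda_\infty=\operatorname{prox}_b(-\nabla f(\lambda_\infty))$, which is stationarity. Since $\lambda_n-\hat\lambda_n\to0$, this proves (ii). For convex $\Phi$ the only stationary point is $\lambda^*$, which proves (iii).

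*Step 6: the rate.* Let $D=\infty$ and $Y_n=1+4\mathbb E\Psi_\rho(\lambda_n)$. The stated step satisfies $\gamma\rho\le1$, so (9) gives
$$Y_{n+1}\le(1+1/N)Y_n-\gamma\mathbb E\|v_n\|^2.$$
Divide by $(1+1/N)^{n+1}$ and sum to get $\gamma\sum_{n<N}\mathbb E\|v_n\|^2\le e(1+4\Gamma)$. The claim follows because $e\sqrt{20}<13$. ∎

**Proof of Theorem 4.** Let $d=2N\ge16$, $K=I_d$ and $L=a=\tau/d\le1$. Draw $G$ as in (E4), and set
$$M_G=\frac a2\Big(I+\frac G{3\sqrt d}\Big),\qquad\Phi_G(x)=\tfrac12x^\top M_Gx.$$
Call $G$ *admissible* if $\|G\|_{\rm op}\le3\sqrt d$. Then $0\preceq M_G\preceq aI$, and the problem belongs to $\mathcal P(\tau)$. Its posterior $\pi_G=\mathcal N(0,(I+M_G)^{-1})$ is Gaussian, so the excess risk is $\mathbb E\,\mathrm{KL}(\hat q\|\pi_G)$. Extend the algorithm arbitrarily to inadmissible $G$, keeping its query budget.

*An indistinguishable problem.* A query at $x$ is equivalent to observing $Gx$. Let $Q$ be the orthogonal projector onto the complement of the span of the queries. Include the algorithm's random seed in its transcript.

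The matrix $G$ is an isotropic Gaussian in the space of symmetric matrices. Given the past, each query observes a fixed linear function of $G$. By induction, given the transcript, the component of $G$ in the common kernel of these functions is still a centered isotropic Gaussian. That component is $QGQ$, while $G-QGQ$ is determined by the transcript. Consequently, $G'=G-2QGQ$ has the same joint law with the transcript as $G$.

Given the transcript, $\|QGQ\|_{\mathrm F}^2\sim2\chi^2_\nu$ with $\nu\ge d^2/8$, since $\operatorname{rank}Q\ge d/2$. By Chebyshev's inequality, this variable is at least $\nu$ with probability at least $1-8/\nu\ge3/4$. By (E4), both $G$ and $G'$ are admissible except with probability at most $4e^{-4}<1/4$. So, with probability at least $1/2$, both are admissible and
$$\|M_G-M_{G'}\|_{\mathrm F}^2=\frac{a^2}{9d}\|QGQ\|_{\mathrm F}^2\ge\frac{a^2d}{72}.$$

*Separation.* For admissible $G,G'$, put
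$$P=I+\tfrac12(M_G+M_{G'})\preceq2I,\qquad Y=\tfrac12P^{-1/2}(M_G-M_{G'})P^{-1/2}.$$
For every probability measure $q$, Jensen's inequality and a Gaussian integral give
$$\begin{aligned}\mathrm{KL}(q\|\pi_G)+\mathrm{KL}(q\|\pi_{G'})&\ge-2\log\int\sqrt{\pi_G\pi_{G'}}=-\tfrac12\log\det(I-Y^2)\\&\ge\tfrac12\|Y\|_{\mathrm F}^2\ge\tfrac1{32}\|M_G-M_{G'}\|_{\mathrm F}^2.\end{aligned}$$
Taking $q=\hat q$ and using the equality of joint laws,
$$\mathbb E\big[\mathrm{KL}(\hat q\|\pi_G)\mathbf 1_{G\text{ admissible}}\big]\ge\frac12\cdot\frac12\cdot\frac1{32}\cdot\frac{a^2d}{72}=\frac{\tau^2}{18432N}.$$
Some admissible $G$ therefore has the asserted excess risk. ∎

**Proof of Corollary 1.** For the upper bound, increase $L$ so that $L\operatorname{tr}K=\tau$, and start from $\lambda_0=0$. Theorem 2 applies with initial gap at most $\tau$, $V\le28\tau^2$ and $\beta=O(\tau\log(1+\tau))$. It suffices to take
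$$N=O\Big(\frac{\tau^2}\varepsilon+\frac{\tau^{3/2}\log(1+\tau)}{\sqrt\varepsilon}\Big)=O(\tau^2/\varepsilon).$$
For the lower bound, apply Theorem 4 with $N=\lfloor\tau^2/(40000\varepsilon)\rfloor\ge\max(8,\tau)$. ∎

**Proof of Theorem 5.** Fix an integer $d\ge4/\eta$, put $a=a_d$, and let $z\in\mathbb R^d$ be the first $d$ whitened coordinates of $x$. Choose a smooth nonzero $\psi\ge0$, compactly supported in $(0,1)^d$, with $\|\nabla^2\psi\|_{\rm op}\le1$.

Partition $[1,2]^d$ into $n=s^{-d}$ cubes of side $s$, with lower corners $w_j$, where $2N\le n\le2^{d+1}N$. Put $\psi_j(z)=s^2\psi((z-w_j)/s)$. For independent uniform signs $\omega_j$ and $0<\alpha\le a/2$, define
$$\Phi_\omega(x)=\tfrac a4\|z\|^2+\alpha\sum_j\omega_j\psi_j(z).$$
The Hessian in $z$ lies between $0$ and $aI$. Thus $\Phi_\omega$ is convex and $L$-smooth on $\mathcal H$, and $\nabla\Phi_\omega(0)=0$.

*Linearizing the optimum.* Let $\lambda_\omega$ be the optimum for $\Phi_\omega$, and let $\lambda^\circ$ be the optimum for $\alpha=0$. Under $q_{\lambda^\circ}$, the vector $z$ has law $\mathcal N(0,(1+a/2)^{-1}I)$, with density $\varphi$.

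Let $\zeta_j$ be the gradient of $\lambda\mapsto\mathbb E_{q_\lambda}\psi_j$ at $\lambda^\circ$, and let $\zeta_{j,1}$ be its $m_1$-entry. Differentiating the Gaussian density gives constants $c_1,c_2>0$, independent of $N$, such that
$$\|\zeta_j\|\le c_1s^{d+2},\qquad\zeta_{j,1}=(1+a/2)\int\psi_j(z)z_1\varphi(z)\,dz\ge c_2s^{d+2}.$$

The vector $S=\alpha\sum_j\omega_j\zeta_j$ is a subgradient of the perturbed objective at $\lambda^\circ$. Strong convexity gives $\|\lambda_\omega-\lambda^\circ\|\le\|S\|$.

The perturbation $\alpha\sum_j\omega_j\mathbb E_{q_\lambda}\psi_j$ has an $\alpha$-Lipschitz gradient in $\lambda$. Indeed, the Hessian of its integrand has norm at most $\alpha$, and $\mathbb E\|m+Bu\|^2=\|(m,B)\|^2$. Stationarity of $\lambda_\omega$ in the coordinate $m_1$ therefore implies
$$\big|(1+a/2)\,m_1(\omega)+S_1\big|\le\alpha\|S\|,\tag{11}$$
where $m_1(\omega)$ and $S_1$ are the $m_1$-entries of $\lambda_\omega$ and $S$.

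*Unobserved signs.* Each query involves at most one sign. Even if that sign is revealed, at least $n/2$ signs remain independent and uniform given the transcript. Every estimator of $S_1$ thus has $L^2$ error at least $\alpha c_2s^{d+2}\sqrt{n/2}$.

The right side of (11) has $L^2$ norm at most $\alpha^2c_1s^{d+2}\sqrt n$. Choose $\alpha=\min(a/2,\,c_2/(2c_1))$. We may assume that the algorithm's excess risk is finite, so that its output is parameterized as in Lemma 1. Its first mean coordinate $\hat m_1$ then satisfies
$$(1+a/2)\,\|\hat m_1-m_1(\omega)\|_{L^2}\ge\Big(\frac1{\sqrt2}-\frac12\Big)\alpha c_2\,n^{-1/2-2/d}.$$
By strong convexity, the excess KL divergence is at least $\frac12(\hat m_1-m_1(\omega))^2$. Its average over $\omega$ is therefore at least $cN^{-1-4/d}\ge cN^{-1-\eta}$, and some $\omega$ attains this bound. ∎
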